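# On the Probability that Stochastic Approximation Locks into a Narrow Domain of Attraction

Claude

*Autonomous unpublished manuscript*

For a stochastic approximation recursion with bounded, uniformly nondegenerate noise and regularly decreasing stepsizes, we estimate the probability of converging to an equilibrium around which the drift points inwards on a ball of small radius $\delta$. The recursion starts at a sufficiently late time in a sufficiently small neighbourhood of the equilibrium, both chosen independently of $\delta$. We determine the worst-case probability up to constants in the exponent, and in two regimes up to a constant factor. For a two-colour urn whose urn function has Lipschitz constant $L>1$ and is bounded away from $0$ and $1$, the worst-case probability starting from the empty urn is of order $\delta^{2L-1}$.

## 1. Introduction

Consider the recursion in $\mathbb R^d$ given by

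$$X(n+1)=X(n)+a(n)[h(X(n))+M(n+1)].\tag{1.1}$$

Here $\{X(n)\}$ is adapted to a filtration $\{\mathcal F_n\}$, the $M(n)$ are martingale differences, and the stepsizes are positive with

$$\sum_n a(n)=\infty,\qquad b(n):=\sum_{m\ge n}a(m)^2<\infty .\tag{1.2}$$

Its long-run behaviour is governed by the o.d.e.

$$\dot x(t)=h(x(t)).\tag{1.3}$$

If (1.3) has several stable equilibria, chance decides between them. The probability of a given outcome $x^*$ is its lock-in probability, a term taken from the economics of increasing returns [2].

Two kinds of result are known. The first is qualitative: a stable equilibrium that the iterates can approach at arbitrarily late times is the limit with positive probability [6], [3, Theorem 7.3].

The second is quantitative but conditional. Suppose that $h$ is Lipschitz and $\|M(n+1)\|\le K_1(1+\|X(n)\|)$. Let $A$ be a bounded open neighbourhood of $x^*$ whose closure is positively invariant and attracted to $x^*$. Suppose that the time-$T$ map of (1.3) carries $\bar A$ to distance more than $2\delta$ from $\partial A$, where $\delta\le1$. Borkar [4, Theorem 3.1, its proof and the subsequent remark] showed that, if $X(n)\in A$ is more than $\delta$ from $\partial A$ and $b(n)\le c\delta^2$, then

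$$P\Big(\lim_m X(m)=x^*\,\Big|\,\mathcal F_n\Big)\ge1-C\exp(-c\delta^2/b(n)).\tag{1.4}$$

The constants depend only on $d$, $T$, $K_1$, the Lipschitz constant, and bounds on $A$ and the stepsizes. Later work allows unbounded noise [7] or Markov noise [9], and gives sharper bounds near a hyperbolic equilibrium [13]. It keeps the assumption that the iterate is already in the domain of attraction at a late enough time. Thoppe and Borkar [13, Section 1] single this out as a limitation and raise the problem of estimating the unconditional probability.

We ask how much of (1.4) survives when neither the starting time nor the starting point may depend on $\delta$. Theorem 2.1 gives the order of the logarithm of the worst-case probability as $\delta\to0$, for bounded nondegenerate noise and a start in a fixed neighbourhood of $x^*$. For $a(n)=(n+1)^{-\alpha}$, $1/2<\alpha\le1$, it yields the following.

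| Drift near $x^*$ | Polynomial in $\delta$ when | Otherwise |
|---|---|---|
| Hölder of exponent $\nu<1$ | never | $\exp(-\Theta(\delta^{2\nu-(1+\nu)/\alpha}))$ |
| Lipschitz | $\alpha=1$ | $\exp(-\Theta(\delta^{2-2/\alpha}))$ |
| Bounded second derivatives | $\alpha\ge3/4$ | $\exp(-\Theta(\delta^{4-3/\alpha}))$ |

Theorem 3.1 identifies the power. Suppose that the noise covariance at $x^*$ has least eigenvalue at least $\sigma^2$ and trace at most $D\sigma^2$. For $K$-Lipschitz drifts and $\alpha=1$ the probability is at least $c\delta^{(2K+1)D}$. For drifts with bounded second derivatives and $\alpha>3/4$ it is at least $c\delta^D$. Both bounds are attained up to a constant factor when $D\ge d\ge2$ or $D=d=1$. We know of no earlier sharp bounds of this kind.

Several ingredients have precedents. The threshold for $\alpha$ is the one that Karatapanis [8], extending Pemantle [12], found for the qualitative question of convergence to a degenerate saddle on the line. Lemma 2.3 is a martingale version of classical small deviation estimates such as [11]. Armstrong and Zeitouni [1] found decay rates for the extremal probabilities that a controlled martingale lies in a fixed ball. Our test functions $\exp(-\theta\sqrt{1+\|y\|^2})$, and our use of perturbed self-similar profiles, have counterparts there. Our extremal noise has the covariance structure of the elliptic random walks of [5].

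Section 2 treats general stepsizes and Section 3 the exact powers. Two examples illustrate the setting.

**Example 1: Stochastic gradient descent.** Let $h=-\nabla f$, where $f$ has bounded third derivatives and is strictly convex within distance $\delta$ of a local minimum $x^*$. Under our noise and starting assumptions, the chance of ending at $x^*$ is at least polynomial in $\delta$ if $\alpha\ge3/4$. With larger stepsizes it can be stretched-exponentially small, even from a start at $x^*$ itself.

**Example 2: Two-colour urn.** Let $X(n)$ be the fraction of red balls among the first $n$, the next being red with probability $p(X(n))$. This is (1.1) with $h(x)=p(x)-x$ and $a(n)=1/(n+1)$. Suppose that $p$ is bounded away from $0$ and $1$. Prescribing every draw until $b(n)\le c\delta^2$ gives the lower bound $\exp(-C\delta^{-2})$. If $p$ has Lipschitz constant $L>1$, Corollary 3.6 replaces this by the optimal $c\delta^{2L-1}$.

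## 2. General stepsizes

We take $x^*=0$, start from $X(n_0)=x_0$, and write $E_n$ for conditional expectation given $\mathcal F_n$. Besides (1.2), we assume that $a(n)$ is nonincreasing and $a(n+1)/a(n)\to1$.

Fix a continuous, strictly increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$, and constants $\sigma_0>0$ and $B\ge\max(\omega(1),\sigma_0\sqrt d)$. Our hypotheses are as follows, with $0<\delta\le1$.

**(A1)** $h$ is continuous and $h(0)=0$. For $\|x\|\le1$, we have $\|h(x)\|\le B$ and $x\cdot h(x)\le\|x\|\,\omega(\|x\|)$.

**(A2)** On $\{\|X(n)\|\le1\}$, we have $\|M(n+1)\|\le B$ and $E_n(e\cdot M(n+1))^2\ge\sigma_0^2$ for all unit vectors $e$.

**(S$_\delta$)** $x\cdot h(x)<0$ for $0<\|x\|\le\delta$.

For $d=1$, (S$_\delta$) says that $0$ is asymptotically stable and has no other equilibrium within distance $\delta$. The hypotheses of (1.4) are treated in Corollary 3.5.

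The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,B,\sigma_0,\omega,n_0$ and the stepsizes, but not on $\delta$, $x_0$, or the particular drift and noise. We write $\asymp$ for equality up to such constants.

When $a(n)\le\omega(1)$, define $\ell_n$ by $\ell_n\omega(\ell_n)=a(n)$. This is the distance at which outward drift and noise have comparable effects. Put

$$\bar\ell_n=\max(\ell_n,\delta),\qquad \Lambda(\delta)=\log\frac1\delta+\sum_{n\ge n_0}\frac{a(n)^2}{\bar\ell_n^{\,2}}.$$

Let $\pi(\delta)$ be the infimum of $P(X(n)\to0)$ over all drifts and noises satisfying (A1), (A2) and (S$_\delta$).

**Theorem 2.1.** *There exist $r_0>0$ and $n^*$, independent of $\delta$, with the following property. If $n_0\ge n^*$ and $\|x_0\|\le r_0$, then for all sufficiently small $\delta$,*

$$e^{-C\Lambda(\delta)}\le\pi(\delta)\le e^{-c\Lambda(\delta)}.$$

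*The upper bound is achieved by a gradient drift with i.i.d. additive noise.*

The proof uses four lemmas. The first is a standard supermartingale estimate.

**Lemma 2.2.** *Assume (A1), (A2) and (S$_\delta$). Then $X(n)\to0$ almost surely on $\{\|X(n)\|\le\delta\text{ for all }n\ge m\}$. Given $\mathcal F_m$, this event has probability at least $1-(\|X(m)\|^2+4B^2b(m))/\delta^2$.*

**Proof.** We may suppose that $\|X(m)\|\le\delta$. Stopped when $\|X(n)\|$ first exceeds $\delta$, the process

$$\|X(n)\|^2+4B^2b(n)-2\sum_{k=m}^{n-1}a(k)X(k)\cdot h(X(k))$$

is a nonnegative supermartingale. The maximal inequality gives the probability bound. If the process is never stopped, the sum and $\|X(n)\|$ both converge almost surely. A nonzero limit of $\|X(n)\|$ would contradict (S$_\delta$) and $\sum a(n)=\infty$. □

Put $\omega_\delta(r)=\omega(r)I\{r>\delta\}$ if (S$_\delta$) is assumed, and $\omega_\delta=\omega$ otherwise. For nonincreasing radii $\rho_n\in(0,1]$, define

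$$s_n=\frac{a(n)}{\rho_n},\qquad w_n=\frac{\rho_n-\rho_{n+1}}{a(n)}+\omega_\delta(\rho_n).$$

**Lemma 2.3.** *Assume (A1) and (A2). There exist $\epsilon_0,C_0>0$, depending only on $B$ and $\sigma_0$, such that the following holds. If $s_n,w_n\le\epsilon_0$ for $m\le n<N\le\infty$, then on $\{\|X(m)\|\le\rho_m/2\}$,*

$$P(\|X(n)\|<\rho_n\text{ for }m\le n\le N\mid\mathcal F_m)\ge\tfrac12\exp\Big(-C_0\sum_{m\le n<N}(s_n^2+w_n^2)\Big).$$

*The radii and $N$ may be $\mathcal F_m$-measurable.*

**Proof.** We argue conditionally on $\mathcal F_m$. Put $u_n=1-\|X(n)\|^2/\rho_n^2$. Fix $n$, drop the subscripts on $u,s,w$, and suppose that $u>0$.

We have $X(n)\cdot h(X(n))\le\rho_nw$ and $\rho_{n+1}/\rho_n\ge1-sw$. Expanding $\|X(n+1)\|^2$ therefore gives, for $\epsilon_0\le1/2$,

$$u_{n+1}\ge u-\Delta,\qquad\Delta=2sV+C_1s(s+w),\qquad V=X(n)\cdot M(n+1)/\rho_n,$$

where $C_1$ depends only on $B$. Here $E_nV=0$ and $|V|\le B$.

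If $u\le1/2$, then $E_nV^2\ge\sigma_0^2/2$, so $E_nV^-=\frac12E_n|V|\ge c_1:=\sigma_0^2/(4B)$. Provided that $2C_1\epsilon_0\le c_1$, it follows that $E_n\Delta^-\ge c_1s$. Now

$$((u-\Delta)^+)^2\ge u^2-2u\Delta+(\Delta^-)^2,$$

with equality for $\Delta\le0$ and by convexity for $\Delta>0$. Hence

$$E_n(u_{n+1}^+)^2\ge u^2-2C_1us(s+w)+c_1^2s^2I\{u\le1/2\}.$$

If $u>1/2$, the subtracted term is at most $4C_1u^2(s+w)^2$. If $u\le1/2$, it is at most $c_1^2s^2+(C_1/c_1)^2u^2(s+w)^2$. For small $\epsilon_0$ we obtain in both cases

$$E_n(u_{n+1}^+)^2\ge u^2e^{-C_0(s^2+w^2)}.$$

Iterate this for the process $(u_n^+)^2I\{u_k>0,\ m\le k<n\}$. It starts at $9/16$ or more, and at time $N$ it is at most the indicator of the required event. The case $N=\infty$ follows by taking limits. □

Fix $r_0\in(0,1/2]$ with $\omega(2r_0)\le\epsilon_0/2$.

**Lemma 2.4.** *Assume (A1) and (A2), and let $\|x_0\|\le r_0$. There exists $n_1$ such that, for all $N\ge n_1$ and all deterministic radii with $s_n,w_n\le\epsilon_0$ for $n_0\le n<N$,*

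$$P(\|X(n)\|<\rho_n\text{ for }n_1\le n\le N)\ge c\exp\Big(-C_0\sum_{n_0\le n<N}(s_n^2+w_n^2)\Big).$$

**Proof.** Let $\rho^0_n=2r_0-\frac{\epsilon_0}2\sum_{k=n_0}^{n-1}a(k)$, and let $n_1$ be the first $n$ with $\rho^0_n\le0$. Apply Lemma 2.3 to the radii $\max(\rho_n,\rho_n^0)$. No $s_n$ increases. The value of $w_n$ can increase only if $\rho^0_n>\rho_n$. In that case $n<n_1$ and the new value is at most $\epsilon_0$. □

The same radii serve for both halves of the theorem:

$$\rho_n^2=\min_{m\ge n}\Big(\bar\ell_m^{\,2}+\sum_{k=n}^{m-1}a(k)^2\Big)=\min\big(\bar\ell_n^{\,2},\ \rho_{n+1}^2+a(n)^2\big).\tag{2.1}$$

They are nonincreasing and satisfy $\delta\le\rho_n\le\bar\ell_n$. In particular, $\rho_n=\delta$ for large $n$.

**Lemma 2.5.** *For the radii (2.1), $w_n\le2s_n$, and $s_n\to0$ uniformly in $\delta$. If $n_0$ is large, then $\sum_{n\ge n_0}s_n^2\asymp\Lambda(\delta)$ for small $\delta$.*

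**Proof.** We have $\rho_n-\rho_{n+1}\le(\rho_n^2-\rho_{n+1}^2)/\rho_n\le a(n)s_n$. If $\rho_n>\delta$, then $\rho_n\le\ell_n$, and so $\omega(\rho_n)\le s_n$. Thus $w_n\le2s_n$.

For each fixed $j$,

$$\rho_n^2\ge\min(\ell_{n+j}^2,\ j\,a(n+j)^2).$$

Since $\ell_n/a(n)=1/\omega(\ell_n)\to\infty$ and $a(n+j)/a(n)\to1$, the second claim follows.

By (2.1), $s_n^2$ is the larger of $a(n)^2/\bar\ell_n^{\,2}$ and $1-\rho_{n+1}^2/\rho_n^2$. When $s_n^2\le1/2$, the latter lies between $\log(\rho_n/\rho_{n+1})$ and twice that quantity. These logarithms sum to $\log(\rho_{n_0}/\delta)$, and $a(n_0)\le\rho_{n_0}\le1$. □

**Proof of Theorem 2.1.** Choose $n^*$ so that $a(n)\le\omega(1)$ and $s_n\le\min(\epsilon_0/2,1/(2B))$ for $n\ge n^*$. The lower bound follows from Lemma 2.4 with $N=\infty$, together with Lemmas 2.2 and 2.5.

For the upper bound, choose $N>n_0$ with $\ell_N\le\delta$ and $\sum_{n\ge N}s_n^2\le1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\delta\le1/2$, set

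$$h(x)=\chi(\|x\|/\delta)\,\omega(\min(\|x\|,1))\frac{x}{\|x\|}-\beta\,(1-\chi(\|x\|/\delta))\,x,\tag{2.2}$$

where $0<\beta\le B$ and $\beta\le\sigma_0^2s_n/140$ for $n_0\le n<N$. This field is radial, hence a gradient. Let $M(n)=\sigma_0\xi_n$, with the $\xi_n$ independent and uniform on $\{-1,1\}^d$. Then (A1), (A2) and (S$_\delta$) hold.

Write $Y_n=X(n)/\rho_n$ and $U=s_n(h(X(n))+M(n+1))$. Then

$$Y_{n+1}=\frac{\rho_n}{\rho_{n+1}}(Y_n+U),\qquad\|U\|\le2Bs_n\le1.$$

The function $g(y)=\sqrt{1+\|y\|^2}$ is $1$-Lipschitz and satisfies $\nabla^2g\ge g^{-3}I$. Therefore

$$E_n[g(Y_n+U)-g(Y_n)]\ge s_n\frac{Y_n\cdot h(X(n))}{g(Y_n)}+\frac{\sigma_0^2s_n^2}{2(g(Y_n)+1)^3}.\tag{2.3}$$

Also $g(Y_{n+1})\ge g(Y_n+U)$. We distinguish three cases.

(a) If $\|Y_n\|<2$ and $n<N$, the right side of (2.3) is at least $-\beta s_n+\sigma_0^2s_n^2/70\ge\sigma_0^2s_n^2/140$.

(b) If $\|Y_n\|\ge2$ and $\rho_n=\bar\ell_n$, then $h(X(n))$ points outwards with length at least $\omega(\rho_n)\ge s_n$. The right side of (2.3) is at least $s_n^2/2$.

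(c) If $\|Y_n\|\ge2$ and $\rho_n<\bar\ell_n$, the right side of (2.3) is nonnegative. By (2.1), $\rho_n/\rho_{n+1}\ge1+s_n^2/2$. Since $\|Y_n+U\|\ge1$, convexity gives $g(Y_{n+1})\ge g(Y_n+U)+s_n^2/4$.

In each case, $g(Y_{n+1})-g(Y_n)\ge\Delta$ for a variable $\Delta$ with $E_n\Delta\ge cs_n^2$ and $|\Delta|\le(2B+1)s_n$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we find a constant $\theta>0$ such that

$$E_ne^{-\theta g(Y_{n+1})}\le(1-cs_n^2)\,e^{-\theta g(Y_n)}.$$

This holds for every $n<N$, and by (b) it holds on $\{\|Y_n\|\ge2\}$ for $n\ge N$. If $X(n)\to0$, there is a first $n\ge N$ with $\|Y_n\|<2$. Optional stopping at that time yields

$$e^{-\theta\sqrt5}P(X(n)\to0)\le Ee^{-\theta g(Y_N)}\le\exp\Big(-c\sum_{n_0\le n<N}s_n^2\Big).$$

Lemma 2.5 completes the proof. □

**Remark.** Let $\omega(r)=Kr^\nu$ and $a(n)=(n+1)^{-\alpha}$. Then $\ell_n\asymp n^{-\alpha/(1+\nu)}$, which reaches $\delta$ at a time $n_\delta\asymp\delta^{-(1+\nu)/\alpha}$. Splitting the sum in $\Lambda$ at $n_\delta$ gives

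$$\Lambda(\delta)\asymp\begin{cases}\log(1/\delta),&\alpha\ge(1+\nu)/(2\nu),\\ \delta^{\,2\nu-(1+\nu)/\alpha},&\alpha<(1+\nu)/(2\nu).\end{cases}$$

Hölder and Lipschitz drifts satisfy (A1) with their own exponent $\nu\le1$. Drifts with bounded second derivatives satisfy it with $\nu=2$, because (S$_\delta$) forces $x\cdot h'(0)x\le0$. Conversely, if $\beta\le K\delta$, then the corresponding seminorm of (2.2) on the open unit ball is $O(K)$, uniformly in $\delta$. This proves the table in Section 1.

## 3. Exact exponents

Now let $\omega(r)=Kr^\nu$ and $a(n)=(n+1)^{-\alpha}$, with $1/2<\alpha\le1$. We consider two regimes.

**(I)** $\alpha=\nu=1$. Here we put $K'=K$.

**(II)** $\alpha>(1+\nu)/(2\nu)$, that is, $\nu(\alpha-\frac12)>\frac12$. Here we put $K'=0$.

Fix $D\ge d$ and $\sigma\in[\sigma_0,B]$, and add the following hypothesis.

**(A3)** $\|h(x)\|\le B\|x\|$ for $\|x\|\le1$. On $\{\|X(n)\|\le1\}$, for all unit vectors $e$,

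$$E_n(e\cdot M(n+1))^2\ge\sigma^2-B\|X(n)\|,\qquad E_n\|M(n+1)\|^2\le D\sigma^2+B\|X(n)\|.$$

Constants may now depend on $D$, but are uniform in $\sigma$. In all lower bounds we assume $\|x_0\|\le r_0$ and $n_0\ge n^*$, with $n^*$ increased if necessary. Put

$$\gamma=(2K'+1)D.$$

**Theorem 3.1.** *In either regime, the following hold for all sufficiently small $\delta$.*

(a) *Under (A1)–(A3) and (S$_\delta$), we have $P(X(n)\to0)\ge c\delta^\gamma$.*

(b) *Suppose that $d\ge2$ or $D=d=1$, and that $B\ge\max(K,\sigma\sqrt{2D})$. Then some gradient drift and some noise satisfying these hypotheses give $P(X(n)\to0)\le C\delta^\gamma$ for every $x_0$. In regime (I), the drift can be taken $K$-Lipschitz with finitely many zeros.*

Part (a) comes from a hitting estimate that requires no stability. For $\eta>0$, let $N=N(\eta)=\lceil\eta^{-2/(2\alpha-1)}\rceil$, so that $b(N)\asymp\eta^2$.

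**Lemma 3.2.** *Under (A1)–(A3), for all small $\eta$,*

$$P(\|X(n)\|\le\eta\text{ for some }n\ge N)\ge c\eta^\gamma.$$

To prove this and the matching upper bound, we follow a Laplace transform of the rescaled squared distance. Set

$$\kappa=2\alpha-1+2K',\qquad\mu=\frac{\kappa D}2,\qquad Z_n=\frac{\kappa n^{2\alpha-1}\|X(n)\|^2}{2\sigma^2},\qquad G_n=\{Z_n\le\log^2n\}.$$

In both regimes $N^{-\mu}\asymp\eta^\gamma$. Let $\lambda=\min(\kappa,1)/2$. For a constant $Q>-1$ and $n\le N$, put

$$\zeta_n=Q(n/N)^\lambda,\qquad\theta_n=\frac1{1+\zeta_n},\qquad\Phi_n=Ee^{-\theta_nZ_n}.$$

The parameter $Q$ lets us prescribe the terminal value $\theta_N$, while keeping

$$\sum_{n\le N}\frac{|\zeta_n|+|\theta_n-1|}{n}\le C\tag{3.1}$$

uniformly in $N$. Let $e_n=X(n)/\|X(n)\|$, or any unit vector if $X(n)=0$. Write $v_n=E_n(e_n\cdot M(n+1))^2$.

**Lemma 3.3.** *Assume (A1)–(A3) and fix $Q$. There exist $\epsilon>0$ and $m_0$ such that, on $G_n$ for $m_0\le n<N$,*

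$$E_ne^{\theta_nZ_n-\theta_{n+1}Z_{n+1}}=1-\frac{\mu\theta_n}n-\frac{(\kappa-\lambda)\zeta_n\theta_n^2Z_n}n+R_n+O(n^{-1-\epsilon}),\tag{3.2}$$

*where, writing $X=X(n)$ and $M=M(n+1)$,*

$$R_n=\frac{\kappa\theta_n}{\sigma^2}\left[\frac{K'\|X\|^2-X\cdot h(X)}{n^{1-\alpha}}+\frac{D\sigma^2-E_n\|M\|^2}{2n}+\frac{\theta_nZ_n(v_n-\sigma^2)}n\right].$$

*Moreover, $R_n\ge-Cn^{-1-\epsilon}$ on $G_n$. None of the constants depends on $N$.*

**Proof.** On $G_n$ we have $\|X\|=O(n^{1/2-\alpha}\log n)$. Hence

$$H:=\frac\kappa{\sigma^2}n^{\alpha-1}X\cdot h(X)=O(n^{-\alpha}\log^2n),\qquad U:=\frac\kappa{\sigma^2}n^{\alpha-1}X\cdot M=O(n^{-1/2}\log n).$$

Expanding the square in (1.1) gives, for small $\epsilon$,

$$Z_{n+1}-Z_n=\frac{(2\alpha-1)Z_n}n+H+U+\frac{\kappa\|M\|^2}{2\sigma^2n}+O(n^{-1-\epsilon}).$$

Also $\theta_{n+1}-\theta_n=-\lambda\zeta_n\theta_n^2/n+O(n^{-2})$. Thus $W=\theta_{n+1}Z_{n+1}-\theta_nZ_n$ satisfies

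$$W=\theta_n(Z_{n+1}-Z_n)-\lambda\zeta_n\theta_n^2Z_n/n+O(n^{-1-\epsilon}).$$

In particular, $W=\theta_nU+O(n^{-\alpha}\log^2n)$. Since $\alpha>1/2$,

$$e^{-W}=1-W+\tfrac12\theta_n^2U^2+O(n^{-1-\epsilon}).$$

Now (3.2) follows by taking conditional expectations and using $E_nU=0$ together with

$$E_nU^2=\frac{2\kappa Z_nv_n}{\sigma^2n},\qquad\frac\kappa{\sigma^2}n^{\alpha-1}K'\|X\|^2=\frac{2K'Z_n}n,\qquad\theta_n-\theta_n^2=\zeta_n\theta_n^2.$$

By (A3), the last two terms of $R_n$ are at least $-Cn^{-1-\epsilon}$. By (A1), the first is nonnegative in regime (I). In regime (II) it is at least $-Cn^{-1/2-\nu(\alpha-1/2)}\log^{1+\nu}n$, which suffices after decreasing $\epsilon$. □

**Proof of Lemma 3.2.** Denote the event in question by $\mathcal E$.

*Step 1: after time $N$.* On $G_N$, put $r=\max(\|X(N)\|,\eta)$. We apply Lemma 2.3 with $\rho_n=2rN/n$, from time $N$ until the first $n$ with $\rho_n\le\eta$. Before that time $s_n\le a(n)/\eta$, so $\sum s_n^2\le C$.

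We have $\rho_n\le Cn^{1/2-\alpha}\log n$. It follows that $\rho_n^{\nu-1}\le Cn^{\alpha-1}$: this is trivial in (I), and in (II) we have $(\nu-1)(\alpha-\frac12)>1-\alpha$. Thus $w_n\le C\rho_nn^{\alpha-1}$, and

$$\sum w_n^2\le Cr^2N^2\sum_{n\ge N}n^{2\alpha-4}\le Cr^2N^{2\alpha-1}\le C(1+Z_N).$$

As $\eta\to0$, the quantities $\rho_n,s_n,w_n$ become uniformly small, so the lemma applies. For some constant $C_2\ge1$, it gives

$$P(\mathcal E\mid\mathcal F_N)\ge ce^{-C_2Z_N}\quad\text{on }G_N.\tag{3.3}$$

*Step 2: up to time $N$.* Take $Q=1/C_2-1\le0$. Then $\zeta_n\le0$ and $1\le\theta_n\le\theta_N=C_2$. For $n$ beyond a constant, Lemma 3.3 gives

$$\Phi_{n+1}\ge q_n(\Phi_n-e^{-\log^2n}),\qquad q_n=1-\mu\theta_n/n-Cn^{-1-\epsilon}\ge\tfrac12.$$

By (3.1), $\prod_{k=n}^{N-1}q_k\asymp(n/N)^\mu$. For large $m<N$, therefore,

$$N^\mu\Phi_N\ge cm^\mu\Phi_m-C\sum_{n\ge m}n^\mu e^{-\log^2n}.\tag{3.4}$$

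*Step 3: the initial stretch.* For the radii $\rho_n=n^{1/2-\alpha}$, both $s_n$ and $w_n$ are $O(n^{-1/2})$. Lemma 2.4 gives $P(Z_m\le\kappa/(2\sigma^2))\ge cm^{-C}$ for $m\ge n_1$. Hence $\Phi_m\ge cm^{-C}$, uniformly in $N$.

The sum in (3.4) decays faster than any power of $m$. Fixing a large $m$, we obtain $\Phi_N\ge cN^{-\mu}$. By (3.3),

$$P(\mathcal E)\ge c(\Phi_N-e^{-\log^2N})\ge cN^{-\mu}$$

for small $\eta$. □

**Lemma 3.4.** *Assume (A1)–(A3), and let $N=N(\delta)$. Suppose that, for constants $C_3$ and $r\in(0,1]$:*

(i) *$\|h(X(n))+M(n+1)\|\le C_3(1+\|X(n)\|)$ always;*

(ii) *$x\cdot h(x)\ge K'\|x\|^2-C_3N^{-1/2}\|x\|$ for $\|x\|\le r$, and $x\cdot h(x)\ge0$ for $4\delta\le\|x\|\le r$;*

(iii) *on $\{\|X(n)\|\le r\}$, we have $v_n\le\sigma^2+C_3\|X(n)\|$ and $E_n\|M(n+1)\|^2\ge D\sigma^2-C_3\|X(n)\|$.*

*Then $P(X(n)\to0)\le C\delta^\gamma$ for small $\delta$ and every $x_0$, where $C$ depends also on $C_3$ and $r$.*

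**Proof.** By (i), for large $n$,

$$\|X(n)\|\ge4C_3a(n)\quad\text{implies}\quad\|X(n+1)\|\ge\|X(n)\|/2.\tag{3.5}$$

Consider the martingale

$$S_n=\sum_{k=N}^{n-1}a(k)\,e_k\cdot M(k+1)\,I\{4\delta<\|X(k)\|\le r\}.$$

Whenever the indicator equals one, (ii) gives

$$\|X(k+1)\|\ge e_k\cdot X(k+1)\ge\|X(k)\|+S_{k+1}-S_k.$$

If $X(n)\to0$, there is a first $\tau\ge N$ with $\|X(\tau)\|\le4\delta$. If $\|X(k)\|\le r$ for $N\le k<\tau$, then $|S_\tau|\ge\|X(N)\|-4\delta$. Otherwise let $j-1$ be the last time before $\tau$ at which the norm exceeds $r$. By (3.5), $\|X(j)\|\ge r/2$, so $S_j-S_\tau\ge r/4$ for small $\delta$. In either case,

$$\sup_n|S_n|\ge\min(\|X(N)\|-4\delta,\ r/8).$$

The maximal form of the Azuma–Hoeffding inequality [10] gives $P(\sup_n|S_n|\ge t\mid\mathcal F_N)\le2\exp(-t^2/(2B^2b(N)))$ for $t\ge0$. Since $b(N)\asymp\delta^2$ and $Z_N\asymp\|X(N)\|^2/\delta^2$, there is a constant $c_2\in(0,1/2]$ with

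$$P(X(n)\to0\mid\mathcal F_N)\le Ce^{-c_2Z_N}+2e^{-c/\delta^2}.\tag{3.6}$$

Take $Q=1/c_2-1\ge1$, so that $c_2=\theta_N\le\theta_n\le1$. On $G_n$, for large $n<N$, conditions (ii) and (iii) give

$$R_n\le C(n/N)^{1/2}\frac{\sqrt{Z_n}}n+Cn^{-1-\epsilon}\le\frac{C\zeta_n\sqrt{Z_n}}n+Cn^{-1-\epsilon}.$$

The function $C\sqrt z-(\kappa-\lambda)c_2^2z$ is bounded above on $[0,\infty)$. Off $G_n$, (3.5) gives $Z_{n+1}\ge\frac14\log^2n$. Therefore (3.2) yields

$$\Phi_{n+1}\le\Big(1-\frac{\mu\theta_n}n+\frac{C\zeta_n}n+Cn^{-1-\epsilon}\Big)\Phi_n+e^{-c\log^2n}.$$

By (3.1), the product of these factors from $n$ to $N-1$ is at most $C(n/N)^\mu$. Hence $\Phi_N\le CN^{-\mu}$, and (3.6) finishes the proof. □

**Proof of Theorem 3.1.** (a) Take $\eta$ to be a small constant multiple of $\delta$, so that $\eta^2+4B^2b(N(\eta))\le\delta^2/2$. Combine Lemma 3.2 with Lemma 2.2, applied at the first $n\ge N(\eta)$ with $\|X(n)\|\le\eta$.

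(b) Let the $\xi_n$ be independent and uniform on $\{-1,1\}^d$. For $D=d=1$, take $M(n)=\sigma\xi_n$. For $d\ge2$, take

$$M(n+1)=\sigma\Big[e_ne_n^{\mathsf T}+\sqrt{\tfrac{D-1}{d-1}}\,(I-e_ne_n^{\mathsf T})\Big]\xi_{n+1}.$$

The conditional covariance is at least $\sigma^2I$, its trace is $D\sigma^2$, and $v_n=\sigma^2$. Also $\|M(n+1)\|\le\sigma\sqrt{2D}$.

In regime (II), use the drift (2.2) with $\beta\le\min(K\delta,N(\delta)^{-1/2})$.

In regime (I), let $\Pi$ be the nearest-point projection onto a solid ellipsoid centred at $0$ with distinct semi-axes in $[\delta,2\delta]$. Put

$$h(x)=K(x-2\Pi(x)).\tag{3.7}$$

This is a gradient, since $x-\Pi(x)$ is the gradient of half the squared distance to the ellipsoid. It is $K$-Lipschitz, since reflection in a closed convex set is nonexpansive. It equals $-Kx$ for $\|x\|\le\delta$, and $x\cdot h(x)\ge K\|x\|^2-4K\delta\|x\|$ everywhere. At a nonzero root, $\Pi(x)$ is normal to the ellipsoid at $\Pi(x)$, and so is an endpoint of an axis. Thus there are $2d+1$ roots.

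In both regimes, (A1)–(A3), (S$_\delta$) and the conditions of Lemma 3.4 hold. □

**Corollary 3.5.** *Let $a(n)=1/(n+1)$ and let $h$ be $K$-Lipschitz. Assume (A2), (A3) and the hypotheses on $A$, $T$, $\delta$ and the noise stated before (1.4), with $A$ contained in the unit ball. If $n_0\ge n^*$ and $\|x_0\|\le r_0$, then for small $\delta$,*

$$P(X(n)\to0)\ge c\,\delta^{(2K+1)D},$$

*whether or not $x_0\in A$. Here $c$ depends also on $T$ and $K_1$. Under the conditions of Theorem 3.1(b), with $K_1\ge B$, the exponent cannot be lowered.*

**Proof.** The origin is fixed by the flow, so it lies more than $2\delta$ from $\partial A$. Apply Lemma 3.2 with $\eta$ a small multiple of $\delta$, and then (1.4) at the hitting time. For sharpness use (3.7), with $A$ the open ball of radius $\delta$. The hypotheses then hold with $(1-e^{-KT})\delta/3$ in place of $\delta$. □

**Corollary 3.6.** *Fix $L>1$ and $0<p_0<1/2$. In Example 2, let $p:[0,1]\to[p_0,1-p_0]$ be $L$-Lipschitz, and suppose that $(x-x^*)(p(x)-x)<0$ for $0<|x-x^*|\le\delta$, where $p(x^*)=x^*$. Then, starting from the empty urn and for small $\delta$,*

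$$P(X(n)\to x^*)\ge c\,\delta^{2L-1}.$$

*For some such $p$ with finitely many fixed points, this probability is at most $C\delta^{2L-1}$. The constants depend only on $L$ and $p_0$.*

**Proof.** Extend $p$ by constants outside $[0,1]$ and move $x^*$ to the origin. Then (A1)–(A3) and (S$_\delta$) hold in regime (I), with

$$K=L-1,\quad B=L+1,\quad D=1,\quad\sigma_0^2=p_0(1-p_0),\quad\sigma^2=x^*(1-x^*).$$

Fix $n_0\ge\max(n^*,1/r_0)$. Some sequence of $n_0$ draws ends within $r_0$ of $x^*$, and it has probability at least $p_0^{n_0}$. Now apply Theorem 3.1(a).

For sharpness take $x^*=1/2$. Let $p(x)$ be $x+h(x-\frac12)$ truncated to $[p_0,1-p_0]$, with $h$ given by (3.7). Its slopes are $L$, $2-L$ and $0$, so it is $L$-Lipschitz with finitely many fixed points. Lemma 3.4 applies with $r=(\frac12-p_0)/L$. □

## 4. Conclusions

We have found how small the lock-in probability can be when the starting time and place are not adapted to the domain of attraction. We end with three comments.

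**Remarks. (i)** Some restriction on the starting point is necessary, because bounded noise cannot carry the iterates against a sufficiently strong drift. For an arbitrary initial state, our lower bounds hold after multiplication by $P(\|X(n_0)\|\le r_0)$, where neither $n_0$ nor $r_0$ depends on $\delta$.

**(ii)** Lemma 3.2 applies to unstable equilibria too, and so limits any unconditional form of the sample complexity bound in [4, Corollary 3.3]. Let the urn of Corollary 3.6 have finitely many fixed points, one of them unstable. With probability at least $cN^{1/2-L}$, it comes within $N^{-1/2}$ of the unstable point at some time $n\ge N$. The probability that it has not settled near a stable point by time $N$ therefore decays at most polynomially. For $L\le3/2$ it is not even $o(b(N))$.

**(iii)** We have not determined the exact power at the threshold $\alpha=(1+\nu)/(2\nu)$ with $\nu>1$, or for $d=1$ with $D>1$. Nor have we found the leading constant in the stretched-exponential cases. In these cases Theorem 2.1 gives the order of the logarithm of the worst-case probability.

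## References

[1] Armstrong, S. N. and Zeitouni, O. (2016) Local asymptotics for controlled martingales. *Ann. Appl. Probab.* **26** 1467–1494.

[2] Arthur, W. B. (1994) *Increasing Returns and Path Dependence in the Economy*, University of Michigan Press, Ann Arbor, MI.

[3] Benaïm, M. (1999) Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, Vol. 1709 of *Lecture Notes in Mathematics*, Springer, pp. 1–68.

[4] Borkar, V. S. (2002) On the lock-in probability of stochastic approximation. *Combin. Probab. Comput.* **11** 11–20.

[5] Georgiou, N., Menshikov, M. V., Mijatović, A. and Wade, A. R. (2016) Anomalous recurrence properties of many-dimensional zero-drift random walks. *Adv. Appl. Probab.* **48A** 99–118.

[6] Hill, B. M., Lane, D. and Sudderth, W. (1980) A strong law for some generalized urn processes. *Ann. Probab.* **8** 214–226.

[7] Kamal, S. (2010) On the convergence, lock-in probability, and sample complexity of stochastic approximation. *SIAM J. Control Optim.* **48** 5178–5192.

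[8] Karatapanis, K. (2018) One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760.

[9] Karmakar, P. and Bhatnagar, S. (2021) Stochastic approximation with iterate-dependent Markov noise under verifiable conditions in compact state space with the stability of iterates not ensured. *IEEE Trans. Automat. Control* **66** 5941–5954.

[10] McDiarmid, C. (1998) Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, Springer, Berlin, pp. 195–248.

[11] Mogul'skii, A. A. (1974) Small deviations in a space of trajectories. *Theory Probab. Appl.* **19** 726–736.

[12] Pemantle, R. (1991) When are touchpoints limits for generalized Pólya urns? *Proc. Amer. Math. Soc.* **113** 235–243.

[13] Thoppe, G. and Borkar, V. S. (2019) A concentration bound for stochastic approximation via Alekseev's formula. *Stoch. Syst.* **9** 1–26.
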